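# A sharp readout-error threshold for ancilla-free sensing of coherent signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous estimation of all coherent Pauli signals of weight at most $w$ on $N$ qubits, when each measured bit is flipped independently with probability $0<\gamma<1/2$. We assume ideal gates, no ancillas, and one measurement at the end of each shot. The figure of merit is the worst variance of locally unbiased estimators at zero signal. For $w=\lfloor\lambda N\rfloor$ with $0<\lambda\le3/4$, we prove a sharp threshold at $h(2\lambda/3)+h(\gamma)=1$, where $h$ is the binary entropy. Below it, polynomial-size circuits attain variance at most $(3/4+o(1))/M$ from $M$ shots. Above it, the optimal variance is exponential in $N$, and we find the exact exponent. Robustness requires non-Clifford gates: for $w\le N/2$, no Clifford protocol improves on the exponential cost of unentangled Ramsey measurements by more than a factor $O_\gamma(\sqrt w)$. Below the threshold, $(4\gamma(1-\gamma)-o(1))N$ T gates are necessary for variance $O(1/M)$, and $N\,\mathrm{polylog}\,N$ suffice.

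---

Field imaging, Hamiltonian learning and device calibration all ask one quantum sensor to report many parameters. On many platforms, the noisiest step is reading the sensor out [1].

For a single parameter, this problem is well understood. A global unitary applied before the measurement asymptotically removes the effect of independent readout errors on pure probes [2]. Zhou, Michalakis and Gefen extended this to many mixed probes using channel coding, and left the multiparameter case open [3]. Other methods encode the outcome into ancillas [4] or compress it into one qubit [5].

For many parameters, randomized measurements are near-optimal on pure states when the readout is perfect [6]. Gong, Ye, Mark and Choi showed that random Clifford dynamics can sense exponentially many signals without ancillas [7]. Their protocol for incoherent signals is *strongly robust*, meaning that readout errors can be corrected with a classical code. Their protocol for coherent signals is not, and readout errors enlarge its variance by a factor exponential in $N$. This raises the question of whether the difference is due to the protocol, to the Clifford gates, or to coherent signals themselves.

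In this work, we answer that question for the family of all signals up to a given weight. There is a threshold beyond which no protocol is robust. Below it, coherent signals can be made strongly robust, but only with non-Clifford gates.

A shot begins by drawing and recording a random *setting* $r$, which specifies $N$-qubit unitaries $U_0,\dots,U_T$. The state
$$U_Te^{-iH_T}\cdots U_1e^{-iH_1}U_0|0^N\rangle,\qquad H_t=\sum_{1\le|a|\le w}\theta_a(t)P_a,$$
is then measured in the computational basis. Here $P_a$ is a Pauli string of weight $|a|$, and $K$ denotes the number of strings in the sum. Each outcome bit is flipped independently with a fixed probability $\gamma\in(0,1/2)$, giving a string $z$.

Let $F$ be the Fisher information matrix of $(r,z)$ at $\theta=0$. The *cost* of the protocol is
$$\beta=\max_{a,t}\,(F^{-1})_{at,at},$$
with $\beta=\infty$ if $F$ is singular. Thus $\beta/M$ is the best worst-case variance of locally unbiased estimators from $M$ shots. Ref. [7] reports $\beta\approx1/2$ with perfect readout. We write $\beta^*$ for the infimum over all protocols and $C=1-h(\gamma)$ for the Shannon capacity of one readout. Logarithms are base two. Formal statements and proofs are in the Supplemental Material (SM).

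*Multiparameter sensing via randomized Ramsey measurements ---* Prepare each qubit along a random Pauli axis and measure it along a perpendicular one. A signal flips each qubit in its support with probability $2/3$, so in the preparation basis the state is
$$|0\rangle+\sum_a\theta_a\omega_a|y_a\rangle+O(\theta^2),\tag{1}$$
where $y_a$ is a bitstring and $\omega_a$ is a phase. The measurement interferes $|y_a\rangle$ with $|0\rangle$, and each flipped qubit reduces the contrast by a factor $1-2\gamma$. The resulting cost is
$$\beta\le\frac{3\,\eta^{-w}}{4(1-2\gamma)^2},\qquad \eta=1-\tfrac83\gamma(1-\gamma).\tag{2}$$

*Strong robustness via coherent compression ---* Let $w=\lfloor\lambda N\rfloor$ with fixed $0<\lambda\le3/4$. The strings $y_a$ typically have weight at most about $2\lambda N/3$, so they fit into about $Nh(2\lambda/3)$ bits. We compress them reversibly, which preserves the superposition (1) and returns the other qubits to $|0\rangle$. We then interfere the compressed register and use the freed qubits as the check bits of a classical code.

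This succeeds when
$$h(2\lambda/3)+h(\gamma)<1,\tag{3}$$
and gives $\beta\le3/4+o(1)$ with $N\,\mathrm{polylog}\,N$ T gates (Theorem 1). At $\gamma=0.05$, condition (3) allows $\lambda$ up to about $0.29$. That is roughly $2^{1.3N}$ signals per time step, although the readout carries only $0.71N$ bits.

*Threshold for arbitrary dynamics ---* Entangled probes and scrambling cannot enlarge the region (3). Let $D$ be the binary relative entropy, and define
$$b(s)=s+\log\!\big(\gamma^{1+s}+(1-\gamma)^{1+s}\big),\qquad G(R)=\max_{0\le s\le1}\,[sR-b(s)].$$
Theorem 2 shows that
$$\lim_{N\to\infty}\frac{\log\beta^*}{N}=E(\lambda,\gamma):=\min_{0\le\xi\le2/3}\Big[\lambda D\big(\xi\,\|\,\tfrac23\big)+G\big(h(\lambda\xi)\big)\Big].\tag{4}$$
The exponent is positive exactly when $h(2\lambda/3)+h(\gamma)>1$.

The lower bound has two ingredients. One limits the number of directions in Hilbert space that a noisy measurement can resolve. The other is King's theorem on the depolarizing channel [8], which implies that no probe concentrates the signals into substantially fewer directions than a product state does.

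*Limits of Clifford circuits ---* Linear codes can be encoded with Clifford gates, so one might expect Clifford circuits to suffice. In fact, for $w\le N/2$ every Clifford protocol obeys
$$\beta\ge\frac{\eta^{-w}}{12\sqrt w}.\tag{5}$$
This has the same exponential rate as the unentangled protocol (2). Moreover, bounded cost as $w\to\infty$ requires $(4\gamma(1-\gamma)-o(1))N$ non-Clifford rotations (Theorem 3).

For circuits chosen nonadaptively, all our lower bounds also apply at finite signal strength. They bound the number of shots needed to find the sign of a single signal whose label is revealed after the experiment (Proposition 3).

*Discussion ---* The threshold is specific to coherent signals. Consider one layer of a Pauli channel in the incoherent protocol of Ref. [7], with a fresh Clifford in each shot, and fix $\gamma<\gamma'<1/2$. To estimate the probability of the error $P_a$, test whether $z$ is within distance $\gamma'N$ of the string that $P_a$ would produce. The test passes with probability $1-2^{-\Omega(N)}$ if that error occurred, and with probability $2^{-\Omega(N)}$ otherwise. Every error probability is therefore accessible at every $\gamma<1/2$.

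Our construction also applies to unstructured families, without a claim of efficiency. Any $K\le2^{RN}$ Pauli signals with fixed $R<C$ can be sensed at the optimal cost $1/4+o(1)$ (Proposition 1). For such families, this answers the question in Ref. [7] of whether its constant $1/2$ can be lowered to $1/4$.

Our protocols draw a new setting in each shot, and our lower bounds do not cover ancillas or repeated readout. The optimal constant throughout the region (3), the behavior on its boundary, and the polylogarithmic gap in the T count remain open.

---

# Supplemental Material

## I. Reduction to one layer

A single-layer setting consists of a probe $\psi$ and a final unitary $V$. Put $\phi=V\psi$, $\phi_a=-iVP_a\psi$ and $\pi(x)=|\phi(x)|^2$. Let $W(z|x)$ be the readout channel and $q=W\pi$. The information about $\theta_a$ is
$$F_a=\sum_z\frac{(\partial_aq(z))^2}{q(z)},\qquad \partial_aq(z)=2\,\mathrm{Re}\sum_xW(z|x)\overline{\phi(x)}\phi_a(x).\tag{S1}$$
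This is defined for every Pauli string, and $F_a\le4$ by Cauchy–Schwarz. For a protocol, $F_a$ is averaged over settings.

**Lemma 1.** *For every $T$, $\beta^*$ is the infimum of $\max_a1/F_a$ over single-layer protocols. The same holds under any bound on the number of non-Clifford gates.*

*Proof.* We have $(F^{-1})_{at,at}\ge1/F_{at,at}$, and for fixed $t$ the entries $F_{at,at}$ are those of a single-layer protocol.

Conversely, prepare $\psi$, apply the layers $Q_te^{-iH_t}Q_t$ with independent uniform Pauli strings $Q_t$, and then apply $V$. These *Pauli frames* multiply $\theta_a(t)$ by the sign $\chi_a(Q_t)$ defined by $Q_tP_aQ_t=\chi_a(Q_t)P_a$. The signs for distinct pairs $(a,t)$ are orthonormal random variables. Hence $F$ is diagonal with entries $F_a$. ∎

Let $\bar F$ be the average of $F_a$ over $|a|=w$. For $0<u<1$, let $\mu_u$ be the product distribution that gives each of $X,Y,Z$ probability $u/3$ on each qubit. Then
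$$\beta\ge\frac1{\bar F},\qquad \bar F\le\frac1{B_u}\sum_a\mu_u(a)F_a,\qquad B_u=\binom Nwu^w(1-u)^{N-w}.\tag{S2}$$
Each lower bound below comes from bounding this sum for every individual setting. We use the standard estimate $B_{w/N}\ge1/\sqrt{8w}$ for $0<w<N$.

## II. Coded Ramsey protocol

The protocol has the following properties, which we derive in turn.

1. Without coding, it satisfies (2).
2. Below the threshold, it is efficient and has bounded cost.
3. With a random code, it attains the exponent (4).

### A. Response to a signal

Let $L$ be a product of independent uniform single-qubit Cliffords, and let $\psi=L|0\rangle$. Write
$$-iL^\dagger P_aL|0\rangle=\omega_a|y_a\rangle,\qquad \omega_a\in\{\pm1,\pm i\}.$$
The bits of $y_a$ on the support of $a$ are independent and equal $1$ with probability $2/3$. Its other bits vanish. The phase $\omega_a$ is real exactly when $L^\dagger P_aL$ contains an odd number of $Y$ factors. Given $y_a$, this has probability $1/2$ if $y_a\ne0$, and it never happens if $y_a=0$.

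Choose $k\le N$, and call $\{0,1\}^k\times\{0^{N-k}\}$ the *register*. The unitary $V$ applies, in order:

- $L^\dagger$;
- a permutation $\Pi$ of bitstrings that fixes $0$;
- Hadamard gates on the first $k$ qubits;
- a permutation that sends $(m,0^{N-k})$ to a codeword $c(m)$.

If $\Pi y_a=(v_a,0^{N-k})$, put $\sigma_a=\mathrm{Re}\,\omega_a$. Otherwise put $\sigma_a=0$ and $v_a=0$. To first order, the noiseless outcome is $c(m)$ with probability
$$2^{-k}\Big(1+2\sum_a\theta_a\sigma_a(-1)^{m\cdot v_a}\Big).\tag{S3}$$
The score after readout is the conditional expectation of the score before it. Therefore
$$F_a=4\,\mathbb E\Big[\sigma_a^2\;\mathbb E\big[(-1)^{m\cdot v_a}\,\big|\,r,z\big]^2\Big],\tag{S4}$$
where $m$ is uniform.

For the uncoded protocol, take $k=N$ and let both permutations be the identity. The inner expectation is then $\pm(1-2\gamma)^{|y_a|}$. Since $\eta=\frac13+\frac23(1-2\gamma)^2$,
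$$F_a=2\big(\eta^{|a|}-3^{-|a|}\big)\ge2\eta^{|a|}\Big(1-\frac1{3\eta}\Big)\ge\tfrac43(1-2\gamma)^2\eta^w.$$
With the frames of Lemma 1, this proves (2).

### B. Compression without ancillas

We use reversible enumerative coding as in Ref. [9], and obtain its workspace by algorithmic cooling [10].

**Lemma 2.** *Fix $0<p<1/2$ and $h(p)<R<1$, and let $k=\lceil RN\rceil$. For large $N$, there is an efficiently constructible reversible circuit on $N$ bits, with $N\,\mathrm{polylog}\,N$ NOT, CNOT and Toffoli gates, that fixes $0$. For each $j\le pN$, it maps a uniform string of weight $j$ into the register except with probability $2^{-\Omega(\log^2N)}$.*

*Proof.* It suffices to treat independent bits with mean $j/N$, because conditioning on weight $j$ increases probabilities by at most a factor $N+1$.

Let $n=\lceil\log^2N\rceil$. Order the $n$-bit strings by weight and then lexicographically. The map from a string to its rank, counted from zero, is a bijection of $\{0,1\}^n$. It and its inverse are computable in polynomial time using sums of binomial coefficients. By Bennett's construction [11], it can be applied in place with $\mathrm{poly}(n)$ gates and $\mathrm{poly}(n)$ work bits that start and end at zero.

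To produce the work bits, note that two CNOTs and a Toffoli replace one of three bits by their majority. In a ternary tree of these operations, the probability of a $1$ obeys $p_{i+1}=3p_i^2-2p_i^3$. It falls below $1/6$ after $O(1)$ levels, and $3p_{i+1}\le(3p_i)^2$. A tree of depth $\log n+O(1)$ therefore turns $O(n^2)$ input bits into one bit that is zero except with probability $2^{-n}$. All the work bits together consume $\mathrm{polylog}\,N$ inputs.

Split the remaining inputs into blocks of length $n$, with fewer than $n$ bits left over, and replace each block by its rank. Fix $p<p'<1/2$ with $h(p')<R$. By Hoeffding's inequality, a block has weight at most $p'n$ except with probability $2^{-\Omega(n)}$. Its rank is then less than $2^{h(p')n}$. Outside the union of the failure events, the output is supported on at most $h(p')N+o(N)\le k$ fixed positions. Swaps move these positions to the front. ∎

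### C. Estimator, sample complexity and bias

Write $\|\theta\|^2=\sum_{a,t}\theta_a(t)^2$.

**Theorem 1.** *Fix $0<\gamma<1/2$ and $0<\lambda\le3/4$ satisfying (3), and let $1\le w\le\lambda N$. For every $T$, there is a protocol with $\beta\le3/4+o(1)$ that uses $N\,\mathrm{polylog}\,N$ T gates and $\mathrm{poly}(N,T)$ Clifford gates per shot. Each of its estimators can be evaluated in time $\mathrm{poly}(N)$ per shot. For all $\theta$,*
$$\mathrm{Var}\,\hat\theta_a(t)\le\frac1{2(1-3^{-|a|})M},\qquad \big|\mathbb E\hat\theta_a(t)-\theta_a(t)\big|\le3\|\theta\|^2+2^{-\Omega(\log^2N)}|\theta_a(t)|.$$
*If $M\ge\frac9{2\epsilon^2}\ln\frac{2KT}\delta$, all estimators are within $\epsilon$ of their means with probability at least $1-\delta$.*

*Proof.* Choose $2\lambda/3<p<1/2$ and $h(p)<R<C$. Let $\Pi$ be a uniform permutation of the qubits followed by the circuit of Lemma 2. Since $|y_a|\le pN$ except with probability $2^{-\Omega(N)}$, the string $\Pi y_a$ lies in the register except with probability $2^{-\Omega(\log^2N)}$.

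For every $R<C$, there are linear codes of dimension $\lceil RN\rceil$ that can be constructed and decoded in polynomial time, with error probability $2^{-\Omega(N)}$ [12]. Use one for $c$, so that encoding is a CNOT circuit. Each Toffoli gate costs seven T gates, which gives the gate counts.

Add the frames of Lemma 1, let $\hat m$ be the decoded message, and put
$$f=\chi_a(Q_t)\,\sigma_a\,(-1)^{\hat m\cdot v_a}.$$
The estimator $\hat\theta_a(t)$ is the sample mean of $f/(1-3^{-|a|})$. This variable is bounded by $3/2$, and $\mathbb Ef^2=\mathbb E\sigma_a^2\le\frac12(1-3^{-|a|})$ for all $\theta$. These facts give the variance bound and, by Hoeffding's inequality and a union bound, the last claim.

The frames make $\mathbb Ef$ vanish at $\theta=0$, together with its derivatives in all parameters other than $\theta_a(t)$. By (S3), the remaining derivative is
$$\kappa=2\,\mathbb E\big[\sigma_a^2(-1)^{(m+\hat m)\cdot v_a}\big],\qquad \big|\kappa-(1-3^{-|a|})\big|\le2^{-\Omega(\log^2N)}.$$
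Thus $f/\kappa$ is locally unbiased, and $\beta\le3/4+o(1)$.

For the bias, it remains to show that $|\mathbb Ef-\kappa\theta_a(t)|\le2\|\theta\|^2$. For $t'\ne t$, averaging over $Q_{t'}$ turns layer $t'$ into a Pauli channel. Its identity probability is $|2^{-N}\mathrm{tr}\,e^{-iH_{t'}}|^2\ge1-\|\theta(t')\|^2$. Deleting these layers changes $\mathbb Ef$ by at most $2\sum_{t'\ne t}\|\theta(t')\|^2$.

With only layer $t$ left,
$$\mathbb Ef=\mathbb E\,\chi_a(Q_t)\langle\psi|e^{iH}Oe^{-iH}|\psi\rangle,\qquad H=Q_tH_tQ_t,$$
where $O$ is Hermitian, independent of $Q_t$, and of norm at most one. Write $e^{-iH}=1-iH+H\varphi(H)H$ with $|\varphi|\le1/2$, and note that $\|(e^{-iH}-1)\psi\|\le\|H\psi\|$. The terms beyond first order have modulus at most $\|H\psi\|^2+\|HO\psi\|\,\|H\psi\|$. Since $\mathbb E_{Q_t}H^2=\|\theta(t)\|^2I$, their mean is at most $2\|\theta(t)\|^2$. ∎

**Proposition 1.** *Fix $0<R<C$. For any family of $1\le K\le2^{RN}$ distinct nonidentity Pauli signals and any $T$, the optimal cost is $1/4+o(1)$.*

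*Proof.* Take $L$ to be a uniform global Clifford. For $a\ne a'$, including the identity label, $y_a=y_{a'}$ has probability $(2^N-1)/(4^N-1)<2^{-N}$. So, with probability at least $1-K2^{-N}$, the string $y_a$ is nonzero and belongs to no other signal.

Follow $L^\dagger$ by a diagonal unitary that fixes $|0\rangle$ and makes $\omega_a=1$ for every such $a$. Let $\Pi$ send all the $y_a$ into a register with $k=\lceil RN\rceil+1$, and use a code with vanishing error probability. Then (S4) gives $F_a\ge4-o(1)$. The converse is $F_a\le4$. ∎

### D. Coding above capacity

The function $b$ is convex, with $b(0)=0$ and $b'(0)=C$. Hence $G$ is continuous and nondecreasing, vanishes exactly for $R\le C$, and satisfies $G(R)\le\max(0,R-C)$. In particular, $E(\lambda,\gamma)=0$ exactly when $h(2\lambda/3)\le C$.

**Proposition 2.** *For fixed $0<\lambda\le3/4$ and $w=\lfloor\lambda N\rfloor$, we have $\beta^*\le2^{NE(\lambda,\gamma)+o(N)}$.*

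*Proof.* Let $\xi$ attain the minimum in (4), and put $d=\max(1,\lceil\xi w\rceil)$. The binomial term with $|y_a|=\max(1,\lceil\xi|a|\rceil)$ shows that, uniformly in $1\le|a|\le w$,
$$\Pr[1\le|y_a|\le d]\ge2^{-N\lambda D(\xi\|2/3)-o(N)}.\tag{S5}$$

Let $k$ be the least integer with $k\ge CN/2$ for which the Hamming ball of radius $d$ fits into the register. Since $\lambda\xi\le1/2$, we have $G(k/N)=G(h(\lambda\xi))+o(1)$. Let $\Pi$ map the ball into the register and then permute the nonzero register elements uniformly. Let $c$ be a uniform injection. Parseval's identity applied to (S4) gives
$$F_a\ge2\Pr[1\le|y_a|\le d]\;\frac{2^kP-1}{2^k-1},\qquad P=\mathbb E\frac{W(z|c(m))}{\sum_{m'}W(z|c(m'))}.\tag{S6}$$

Given $c(m)$ and $z$, the other codewords contribute at most $(2^k-1)/(2^N-1)\le2^{k-N}$ to the mean of the denominator. Jensen's inequality gives
$$P\ge\tfrac12\,\mathbb E\min\{1,\,2^{N-k}W(z|c(m))\}.$$
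Exactly $xN$ bits are flipped with probability at least $2^{-ND(x\|\gamma)}/(N+1)$. In that case $W=2^{-N\ell(x)}$, where $\ell(x)=-x\log\gamma-(1-x)\log(1-\gamma)$. Therefore
$$-\frac{\log P}N\le\min_{x\in[0,1]}\max_{s\in[0,1]}\Big[D(x\|\gamma)+s\Big(\frac kN-1+\ell(x)\Big)\Big]+o(1)=G(k/N)+o(1).$$
The equality uses the minimax theorem and $\min_x[D(x\|\gamma)+s\ell(x)]=s-b(s)$.

It follows that $2^kP\ge2^{CN/2-o(N)}$, so the subtracted $1$ in the numerator of (S6) is negligible. Combining (S5), (S6) and Lemma 1 proves the claim. ∎

## III. Bounds for arbitrary protocols

We first bound the effect of the readout, then combine it with a bound on the signals.

### A. Impact of readout error

For one setting, define the matrix
$$A_{zx}=W(z|x)\overline{\phi(x)}/\sqrt{q(z)}.$$
Equation (S1) gives $F_a\le4\|A\phi_a\|^2$. Apart from a trivial value $1$, the squared singular values of $A$ are the principal inertia components [13] of the readout with input law $\pi$. The next lemma controls them for every input law. Here $\|\cdot\|_p$ is the Schatten norm.

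**Lemma 3.** *For every unit vector $\phi$ and $0\le s\le1$, we have $\|A^\dagger A\|_{1/s}\le2^{Nb(s)}$.*

*Proof.* Put $c_s=\gamma^{1+s}+(1-\gamma)^{1+s}$. Entrywise, $W^{1+s}=c_s^NW'$, where $W'$ is the readout channel with flip probability $\gamma'=\gamma^{1+s}/c_s\le\gamma$. On the strip $0\le\mathrm{Re}\,\zeta\le1$, define
$$A(\zeta)_{zx}=A_{zx}\,W(z|x)^{(s-\zeta)/2},$$
so that $A(s)=A$.

If $\mathrm{Re}\,\zeta=0$, Cauchy–Schwarz and $\sum_xW(z|x)\pi(x)=q(z)$ give
$$\|A(\zeta)v\|^2\le\sum_{z,x}W(z|x)^{1+s}|v_x|^2=c_s^N\|v\|^2.$$

If $\mathrm{Re}\,\zeta=1$, then with $q'=W'\pi>0$,
$$\|A(\zeta)\|_2^2=c_s^N\sum_z\frac{q'(z)}{q(z)}.$$
The channel $W$ is $W'$ followed by replacing each bit with a uniform bit, independently with probability $1-(1-2\gamma)/(1-2\gamma')$. Hence $q=\mathbb E_Jq'_J$, where $J$ is the set of replaced bits and $q'_J$ is $q'$ averaged over those coordinates. Convexity of $x\mapsto1/x$ gives
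$$\sum_z\frac{q'(z)}{q(z)}\le\mathbb E_J\sum_z\frac{q'(z)}{q'_J(z)}=2^N.$$

We now use complex interpolation for Schatten norms [14]. If a bounded holomorphic matrix function on the strip has operator norm at most $M_0$ on $\mathrm{Re}\,\zeta=0$ and 2-norm at most $M_1$ on $\mathrm{Re}\,\zeta=1$, then $\|A(s)\|_{2/s}\le M_0^{1-s}M_1^s$. Here this yields $\|A^\dagger A\|_{1/s}=\|A\|_{2/s}^2\le c_s^N2^{sN}$. ∎

### B. Threshold and exponent

The Pauli channel with probabilities $\mu_u$ is $\mathcal D_u^{\otimes N}$, where $\mathcal D_u$ is a qubit depolarizing channel. King proved that the maximal output $p$-norm is multiplicative, for all $p\ge1$, when a depolarizing channel is tensored with any channel [8, Theorem 3]. Hence, for every state $\rho$,
$$\|\mathcal D_u^{\otimes N}(\rho)\|_{1/(1-s)}\le\nu_s(u)^N,\qquad \nu_s(u)=\big\|(1-\tfrac{2u}3,\tfrac{2u}3)\big\|_{1/(1-s)}.\tag{S7}$$

**Theorem 2.** *Fix $0<\gamma<1/2$ and $0<\lambda\le3/4$, and let $w=\lfloor\lambda N\rfloor$. For every $T$, we have $\beta^*=2^{NE(\lambda,\gamma)+o(N)}$. The exponent is positive if and only if $h(2\lambda/3)+h(\gamma)>1$.*

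*Proof.* By Section II D, only the lower bound remains. Hölder's inequality, Lemma 3 and (S7) give
$$\sum_a\mu_u(a)F_a\le4\,\mathrm{tr}\big[A^\dagger A\,V\mathcal D_u^{\otimes N}(|\psi\rangle\langle\psi|)V^\dagger\big]\le4\cdot2^{Nb(s)}\nu_s(u)^N.$$
By (S2), for fixed $s$ and $u$ and uniformly over settings,
$$-\frac{\log\bar F}N\ge-b(s)-\log\nu_s(u)-D(\lambda\|u)-o(1).\tag{S8}$$

*Choice of $u$.* For $0\le x\le l\le1$, put
$$g_l(x)=l\,D(x/l\,\|\,2/3),\qquad m_s(l)=\min_{0\le x\le l}\,[g_l(x)+sh(x)].$$
The chain rule for relative entropy gives $D(x\|2u/3)=\min_{l\ge x}[D(l\|u)+g_l(x)]$. Together with the Gibbs variational formula, this gives
$$-\log\nu_s(u)=\min_x\,[D(x\|2u/3)+sh(x)]=\min_l\,[D(l\|u)+m_s(l)].\tag{S9}$$

The expression
$$h(l)-g_l(x)-sh(x)=(1-s)h(x)+(1-x)\,h\Big(\frac{l-x}{1-x}\Big)+x-l\log3$$
is jointly concave in $(l,x)$, so $m_s-h$ is convex. The last bracket in (S9) is $m_s(l)-h(l)$ plus an affine function of slope $\log\frac{1-u}u$. This slope takes every real value, so we can choose $u\in(0,1)$ for which $l=\lambda$ is a minimizer. The right side of (S8) then becomes $m_s(\lambda)-b(s)-o(1)$.

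*Choice of $s$.* The function $g_\lambda(x)+sh(x)-b(s)$ is concave in $s$. It is convex in $x$, since its second derivative is a positive multiple of $\frac{1-s}x+\frac1{\lambda-x}-\frac s{1-x}\ge0$. The minimax theorem gives
$$\max_s\,[m_s(\lambda)-b(s)]=\min_{0\le x\le\lambda}\,[g_\lambda(x)+G(h(x))].$$

*Range of $x$.* It remains to discard $x>2\lambda/3$. If $h(x)\ge h(2\lambda/3)$, the point $2\lambda/3$ is at least as good, because $g_\lambda$ vanishes there. Otherwise $x=\frac12+y$ with $y>0$ and $\frac12-y<2\lambda/3$. The point $\frac12-y$ has the same entropy. It has no larger $g_\lambda$, because $\lambda\le3/4$ implies
$$\frac{d}{dy}\big[g_\lambda(\tfrac12+y)-g_\lambda(\tfrac12-y)\big]=\log\frac{1/4-y^2}{(2\lambda-1)^2-4y^2}\ge0$$
for $0\le y<\lambda-\frac12$. Setting $x=\lambda\xi$ gives (4). ∎

## IV. Bounds for Clifford circuits

The argument has three steps.

1. Readout errors destroy at least as much information as erasures of probability $e_\gamma=4\gamma(1-\gamma)$.
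2. Few signals commute with a large stabilizer group.
3. After erasures, a circuit with few non-Clifford gates sees only signals that commute with such a group.

### A. Comparison with erasures

The first step is a Fisher-information form of a known channel comparison [15]. We include a proof.

**Lemma 4.** *Let $J$ contain each qubit independently with probability $e_\gamma$. Let $F_a^J$ be the Fisher information of the noiseless outcome bits outside $J$. Then $F_a\le\mathbb E_JF_a^J$.*

*Proof.* Let $\ell=\partial_a\pi/\pi$ be the noiseless score. It is well defined because $\partial_a\pi$ vanishes wherever $\pi$ does. The information after any channel is $\mathbb E[\mathbb E[\ell|z]^2]$.

Replace the flips by erasures one coordinate at a time. At coordinate $i$, condition on all the other outputs. Given also $x_i$, the mean of $\ell$ is an affine function of $\xi=(-1)^{x_i}$. It therefore suffices to compare the variances of $\mathbb E[\xi|z_i]$ for the two channels.

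For a flip, put $\xi'=(-1)^{z_i}$. Then $\mathrm{Var}\,\xi'\ge\mathrm{Var}\,\xi$, and
$$\mathrm{Var}\,\mathbb E[\xi|z_i]=\frac{(1-2\gamma)^2(\mathrm{Var}\,\xi)^2}{\mathrm{Var}\,\xi'}\le(1-e_\gamma)\,\mathrm{Var}\,\xi.$$
The right side is the value for an erasure. ∎

### B. Counting the visible signals

Identify Pauli labels with $\mathbb F_2^{2N}$, and let $\perp$ denote commutation.

**Lemma 5.** *Let $S'$ be an $m$-dimensional subspace of mutually commuting labels. For $u\le3/4$, we have $\mu_u(S'^\perp)\le(1-2u/3)^m$.*

*Proof.* We use the standard form of a stabilizer group [16]. Choose a set $I$ of qubits whose $X$ bits are coordinates for the projection of $S'$ onto its $X$ part. Let $S_Z$ be the kernel of this projection.

For each $i\in I$, some element of $S'$ has an $X$ part whose restriction to $I$ is the $i$th unit vector. An element of $S_Z$ supported in $I$ commutes with all of these, so it is zero. We can therefore choose $m-|I|$ qubits outside $I$ whose $Z$ bits are coordinates for $S_Z$.

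These $m$ bits lie on distinct qubits and identify $S'$ with $\mathbb F_2^m$. The weight $|g|$ of an element is at least the Hamming weight of its coordinates. By character orthogonality,
$$\mu_u(S'^\perp)=2^{-m}\sum_{g\in S'}(1-\tfrac{4u}3)^{|g|}\le2^{-m}(2-\tfrac{4u}3)^m.\qquad∎$$

**Theorem 3.** *Let $0<\gamma<1/2$ and $w\ge1$. Suppose every setting consists of Clifford gates and at most $n_*$ Pauli rotations $e^{-i\alpha P}$, each T gate counting as one rotation.*

*(i) If $n_*=0$ and $w\le N/2$, then $\beta\ge\eta^{-w}/(12\sqrt w)$.*

*(ii) If $n_*\le(e_\gamma-\tau)N$ with $\tau>0$, and $w\le3N/4$, then $\beta\ge e^{\tau^2w/3}/(23\sqrt w)$.*

*Proof.* Fix a single-layer setting. Commute all its rotations through the Clifford gates until they are adjacent to the signal. Let $\mathcal R$ be the span of their labels, so that $\dim\mathcal R\le n_*$.

The Pauli expansion of $|\psi\rangle\langle\psi|$ is supported on $S+\mathcal R$, where $S$ is the $N$-dimensional label space of a stabilizer state. For $Z$ strings $Z_v$ supported outside $J$, the operators $V^\dagger Z_vV$ are supported on $\mathcal Z_J+\mathcal R$, where $\mathcal Z_J$ is a subspace of dimension $N-|J|$.

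The distribution of the bits outside $J$ is determined by the expectations of these operators. Their derivatives are
$$-i\,\mathrm{tr}\big(V^\dagger Z_vV\,[P_a,|\psi\rangle\langle\psi|]\big),$$
which vanish unless $a\in S+\mathcal Z_J+\mathcal R$. Every such $a$ commutes with
$$S_J=S\cap(\mathcal Z_J+\mathcal R)^\perp,\qquad \dim S_J\ge|J|-n_*.$$
Since $F_a^J\le4$, Lemmas 4 and 5 give, for $u\le3/4$,
$$\sum_a\mu_u(a)F_a\le4\,\mathbb E_J\,(1-\tfrac{2u}3)^{\max(|J|-n_*,\,0)}.\tag{S10}$$

(i) The right side of (S10) is $4(1-u+u\eta)^N$. Choose $u$ so that $u\eta/(1-u+u\eta)=w/N$. Since $w\le N/2$ and $\eta>1/3$, we have $u\le1/(1+\eta)<3/4$. With this choice, $B_u\eta^w=(1-u+u\eta)^NB_{w/N}$. Hence (S2) gives
$$\bar F\le4\eta^w/B_{w/N}\le12\sqrt w\,\eta^w.$$

(ii) Take $u=w/N$. By Hoeffding's inequality, $|J|-n_*\ge\tau N/2$ except with probability $e^{-\tau^2N/2}$. Hence
$$\bar F\le4\sqrt{8w}\,\big(e^{-\tau^2N/2}+e^{-\tau w/3}\big)\le23\sqrt w\,e^{-\tau^2w/3}.\qquad∎$$

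## V. Bounds at finite signal strength

**Proposition 3.** *Let $M$ settings be chosen nonadaptively, with any joint distribution, from a class in which every setting has $\bar F\le1/\beta_0$ at layer $t$. Let $0<\epsilon<\pi/2$. Suppose that, for every $a$ of weight $w$, some test distinguishes $\theta_a(t)=\epsilon$ from $\theta_a(t)=-\epsilon$ with success probability at least $2/3$, all other signals being zero. Then $M\ge\beta_0/(18\epsilon^2)$.*

*Proof.* For one setting, the two outcome distributions are exactly
$$q_\pm=\cos^2\!\epsilon\;q+\sin^2\!\epsilon\;\tilde q\pm\sin\epsilon\cos\epsilon\;\partial_aq,$$
where $\tilde q=W|\phi_a|^2\ge0$. Therefore
$$\sum_z\big(\sqrt{q_+}-\sqrt{q_-}\big)^2\le\sum_z\frac{(q_+-q_-)^2}{q_++q_-}\le2\epsilon^2F_a.$$
The left side is subadditive over independent shots and bounds the squared total variation distance. The shots are independent given the settings $r_1,\dots,r_M$, and the test requires total variation distance at least $1/3$. Thus $1/9\le2\epsilon^2\,\mathbb E\sum_iF_a(r_i)$. Averaging over $a$ proves the claim. ∎
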